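# From Geometric to Discount-Free Convergence: A $t^{1/4}$ Law for Lookahead in Partially Observable Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Jia (2026) approximate the Whittle index of a partially observable arm by $t$ steps of lookahead. They bound the error of the active–passive gap by $2\beta^t/(1-\beta)$, yet observe that a small depth can suffice at $\beta=0.9999$. We ask when the depth can be chosen independently of the discount factor, and how large it must then be.

For an irreducible hidden chain with positive diagonal, the answer is governed by one number $\gamma_\beta\ge0$, which we call the observation premium. The worst-case gap error satisfies
$$\gamma_\beta\beta^t\le\mathcal E_t(\beta)\le\gamma_\beta\beta^{t/2}+Ce^{-ct^{1/4}},$$
with constants independent of $\beta$. The premium vanishes for every stochastically monotone arm. When it vanishes, indexability alone gives the approximate index a mean error of at most $Ce^{-ct^{1/4}}$. The exponent $1/4$ is optimal for both the gap and the index. In particular, every positively correlated two-state arm needs depth $\Theta(\log^4(1/\varepsilon))$ to reach gap accuracy $\varepsilon$ at all discount factors. For a negatively correlated two-state arm, no depth suffices once $\varepsilon$ is small.

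## 1 Introduction

The Whittle index of a belief is the passivity subsidy at which activating and resting an arm are equally good (Whittle, 1988). With more than two hidden states it is generally unavailable in closed form. Liu (2025) approximates it by evaluating a policy with a linear threshold. Liu and Jia (2026) replace that threshold by the zero set of the $t$-step active–passive gap $r_{t,m}$, obtaining an index $\widehat W_t$.

Their error bound certifies nothing until $t$ exceeds $1/(1-\beta)$. In their example with $\beta=0.9999$, however, two steps rank the arms correctly. Because the hidden chain forgets its state exponentially fast, one might expect exponential convergence in $t$ uniformly in $\beta$. This expectation fails for two separate reasons.

The first reason is economic. On some arms every possible observation leaves the controller better off than having no information. A first activation is then an investment, and a short lookahead undervalues it. The observation premium $\gamma_\beta$ measures this effect. Theorem 1 shows that it is the only obstruction to uniform convergence.

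The second reason is that the optimal policy acts as a clock. Near the index of the stationary belief, it alternates rests of some large length $L$ with short bursts of activity. Each cycle perturbs its phase by $O(1)$, so the phase is forgotten only after $L^2$ cycles, or $L^3$ steps. The rewards at stake are exponentially small in $L$. The resulting error is about
$$\max_L\ \exp\bigl(-c_1L-c_2t/L^3\bigr)=\exp\bigl(-\Theta(t^{1/4})\bigr).$$

We prove that this rate is correct. Theorem 1 gives the upper bound for the gap with any number of hidden states. Theorem 2 transfers it to $\widehat W_t$, with no assumption on the denominator of the index formula. Theorem 3 gives lower bounds with the same exponent, each on a fixed arm.

## 2 Related Work

**Partially observable restless bandits.** Liu and Zhao (2010) solve the two-state case. The policy that rests for a fixed time after a bad observation also appears in Guha, Munagala and Shi (2010). Mate et al. (2022) study indices for finite residual lifetimes. The closest work is Liu and Jia (2026), whose algorithm we analyze. Their geometric bound is the better one when $\beta$ is fixed and $t\to\infty$. Ours remains informative as $\beta\uparrow1$.

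**Value iteration beyond the discount factor.** On finite state spaces, relative values can converge faster than $\beta^t$ (Morton and Wecker, 1977; Schweitzer and Federgruen, 1979; Mustafin, Sheng and Baumann, 2025). Lewis and Paul (2019) study how the required horizon varies with $\beta$. The constants in the convergence results depend on the particular finite model and its optimal policies. Here the state space is a simplex, and optimal rests can be arbitrarily long as the subsidy varies. Theorem 3 shows that no uniform geometric rate exists in general.

**Related techniques.** Hitting a moving target is studied by Sousi and Winkler (2014). Cubic relaxation of a noisy rotation occurs in the Rudvalis shuffle (Wilson, 2003). The sawtooth profile in Appendix B is modelled on the behaviour of periodic conservation laws (Lax, 1957). We borrow these ideas and prove the estimates we need.

## 3 Model and observation premium

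An arm has hidden states $0,\dots,K-1$, a transition matrix $P$ with rows $p_i$, and rewards normalized to $0=B_0\le\dots\le B_{K-1}=1$. Beliefs are row vectors in the simplex $\mathcal X$, whose vertices are $e_i$. Activation reveals the state. For $m\in[0,1]$ and $\beta\in(0,1)$, put $J_0=0$ and
$$Q^A_t(x)=xB^\top+\beta\sum_ix_iJ_{t-1}(p_i),\qquad Q^P_t(x)=m+\beta J_{t-1}(xP),$$
$$J_t=\max\{Q^A_t,Q^P_t\},\qquad r_{t,m}=Q^A_t-Q^P_t.$$
Let $V$ and $\Delta_m$ be the limits of $J_t$ and $r_{t,m}$. The gap error is
$$\mathcal E_t(\beta)=\sup_{m,x}|r_{t,m}(x)-\Delta_m(x)|.$$
The arm is *indexable* if each $\omega$ has a unique $W(\omega)$ such that $\Delta_m(\omega)\ge0$ for $m\le W(\omega)$ and $\Delta_m(\omega)\le0$ for $m\ge W(\omega)$.

**Assumption 1.** $P$ is irreducible and $p_{ii}>0$ for every $i$.

This assumption holds throughout. Let $\bar\omega$ be the stationary belief. The constants $c,C>0$ depend only on $P$ and may change from line to line. Fix $\lambda\in(0,1)$ with $\|xP^k-\bar\omega\|_1\le C\lambda^k$. Fix $\theta\in(0,1/2]$ such that $(P^k)_{ij}\ge\theta$ for all $k\ge1$ whenever $p_{ij}>0$. Unmarked norms are sup norms, and $\operatorname{osc}$ means maximum minus minimum.

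**Net values.** Put $R=B^\top-m\mathbf 1$ and
$$U_t=J_t-m\sum_{j<t}\beta^j,\qquad a_t(i)=R_i+\beta U_{t-1}(p_i).$$
Write $U$ and $a$ for their limits. Conditioning on the next activation gives
$$\beta U_{t-1}(xP)=\max\Bigl\{0,\max_{1\le k<t}\beta^kxP^ka_{t-k}\Bigr\},\qquad r_{t,m}(x)=xa_t-\beta U_{t-1}(xP),\tag{1}$$
and likewise in the limit. We use the following elementary facts.

- We have $0\le U_t\le U_{t+1}\le U$, $\|a_t\|\le t$ and $\|U-U_{t+1}\|\le\beta\|U-U_t\|$.
- The entries of $a_t$ and $a$ decrease in $m$ at rate at least one, and $r_{t,m}(x)$ is $t$-Lipschitz in $m$.
- Both $r_{t,m}$ and $\Delta_m$ are concave in the belief and equal $R_i$ at $e_i$. Hence both are at least $xR$.

**The $t$-step index.** The *wait* $k(x)$ of a policy is the least $k\ge1$ for which it activates at $xP^k$, or $\infty$ if there is none. Put $k_i=k(e_i)$. Let $G$ have rows $\beta^{k_i}e_iP^{k_i}$, where an infinite wait contributes zero.

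Given $\omega$, let $m_t(\omega)$ be any measurable choice of a root of $r_{t,m}(\omega)=0$. Let $\pi_t$ activate where $r_{t,m_t}>0$. With the waits of $\pi_t$, with $k=k(\omega)$ and with $m=m_t$, the index of Liu and Jia is
$$\widehat W_t(\omega)=m_t+\frac{\omega(I-\beta^kP^k)\hat a}{\omega w},\qquad \hat a=(I-G)^{-1}R,\qquad w=(I-\beta^kP^k)(I-G)^{-1}\mathbf 1.\tag{2}$$
This is the subsidy that makes $\omega$ indifferent when $\pi_t$ is followed afterwards. We place no cap on the waits, and set $\widehat W_t=\infty$ if $\omega w=0$.

**Observation premium.** Since $U(\bar\omega)=(\bar\omega a)^+$, we have $\Delta_m(\bar\omega)=\bar\omega a-\beta(\bar\omega a)^+$. Thus $\bar\omega$ has a unique indifference subsidy $m^\circ$, characterized by $\bar\omega a=0$. Define
$$\gamma_\beta=\min_iV(p_i)-V(\bar\omega)=\min_iU(p_i)\ge0\qquad\text{at }m=m^\circ.$$

**Proposition 1.**

(a) If $P$ is stochastically monotone, meaning that it maps nondecreasing vectors to nondecreasing vectors, then $\gamma_\beta=0$ for all $\beta$.

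(b) If $P^2=\mathbf 1\bar\omega$, then $\gamma_\beta=0$ for all $\beta$.

(c) If $K=2$ and $\lambda_2=p_{11}-p_{01}<0$, then $\gamma_\beta\ge\frac12\beta\lambda_2^2\min_i\bar\omega_i$.

*Proof.* Work at $m^\circ$. In (a), induction in (1) shows that each $a_t$, and hence $a$, is nondecreasing. So $e_0P^ka\le\bar\omega P^ka=0$ for all $k$, and $U(p_0)=0$.

In (b), $P^ka=0$ for $k\ge2$, and some entry of $Pa$ is nonpositive because $\bar\omega Pa=0$.

In (c), $a=b(-\bar\omega_1,\bar\omega_0)^\top$ for some $b$, and $P^ka=\lambda_2^ka$. Hence
$$|b-1|=\beta|U(p_1)-U(p_0)|\le|b|,$$
so $b\ge1/2$. Finally, $U(p_0)\ge|\lambda_2|\bar\omega_1b$ and $U(p_1)\ge\beta\lambda_2^2\bar\omega_0b$. ∎

## 4 Discount-free convergence of the decision gap

We first show that $a-a_t$ is almost constant across states and nearby depths. Such an error cancels in the gap unless the lookahead prefers never to activate.

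**Lemma 1 (Policy evaluation).** For any waits $k_i$, if $z=f+Gz$, then
$$\operatorname{osc}z+\max_i(1-\beta^{k_i})\|z\|\le C\|f\|.$$
In particular, $\operatorname{osc}a\le C$, and $U$ and $\Delta_m$ are $C$-Lipschitz in the belief.

*Proof.* After a change of sign, $Z:=\max_i z_i=\|z\|$. The vector $y=Z\mathbf 1-z$ has entries in $[0,2Z]$ and satisfies
$$y_i+f_i=(1-\beta^{k_i})Z+(Gy)_i.$$
If $p_{ij}>0$, the right side is at least $\theta y_j$. Starting from a zero entry of $y$, irreducibility gives $\|y\|\le C\|f\|$. The identity then bounds $(1-\beta^{k_i})Z$. For the last assertion, use the optimal waits and (1). ∎

**Lemma 2 (Moving targets).** There are an integer $C_0$ and a number $\kappa>0$ such that the following holds for all large $L$. Let $1\le k_i\le L$ for all $i$, with $k_{i^*}=1$ for some $i^*$. Consider the chain
$$T_0=0,\qquad T_{n+1}=T_n+k_{I_n},\qquad I_{n+1}\sim e_{I_n}P^{k_{I_n}}.$$
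Let $\mathcal S$ be a set of time–state pairs with times in $[0,C_0L^3]$. Suppose that these times meet every block of $L$ consecutive integers in that interval. Then, from any $I_0$, the chain visits $\mathcal S$ with probability at least $\kappa$.

*Proof.* Fix a simple path from $i^*$ to each $j$ in the graph of $P$. The chain follows it with probability at least $\theta^K$, in a deterministic time $n_j\le(K-1)L$. It therefore suffices to visit $i^*$ at a time in
$$\mathcal S'=\{s-n_j:(s,j)\in\mathcal S\}.$$
Every point of $[0,C_0L^3]$ is within $KL$ of $\mathcal S'$.

The numbers of self-loops in successive sojourns at $i^*$ are independent geometric variables. They are also independent of the path with those loops erased. So the last visit of the $n$th sojourn occurs at time $Z_n+Y_n$, where $Y$ is a random walk with geometric steps, $Z$ is independent of $Y$, and $\mathbb EZ_n\le CnL$.

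For large $C_0$, the event $Z_{2L^2}+\mathbb EY_{2L^2}\le C_0L^3$ has probability at least $1/2$. Condition on a sequence $Z$ in this event. For $L^2\le n\le2L^2$, choose $\sigma_n\in\mathcal S'-Z_n$ within $KL$ of $\mathbb EY_n$. Let $N$ count those $n$ with $Y_n=\sigma_n$.

The local limit theorem approximates $\Pr(Y_n=y)$ by the corresponding normal density, with error $o(n^{-1/2})$ uniformly in $y$. It gives
$$\Pr(Y_n=\sigma_n)\ge c/L,\qquad \max_y\Pr(Y_j=y)\le C/\sqrt{j+1}.$$
Hence $\mathbb EN\ge cL$ and $\mathbb EN^2\le CL\,\mathbb EN$. By Cauchy–Schwarz, $\Pr(N>0)\ge c$. ∎

Below, $\eta_t$ denotes a quantity of the form $Ce^{-ct^{1/4}}$. For large $t$, put
$$L=\lceil t^{1/4}\rceil,\qquad \tau=Ct\lambda^L,\qquad \Psi_s(x)=\max_{1\le k\le L}\beta^kxP^ka_{s-k}.$$
For $k>L$ and $s\le t$, we have $|xP^ka_{s-k}-\bar\omega a_{s-k}|\le Ct\lambda^L$ and $a_{s-k}\le a_{s-L}$. Long waits can therefore be discarded:
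$$0\le\beta U_{s-1}(xP)-\Psi_s(x)^+\le\tau\qquad(L<s\le t).\tag{3}$$
By Lemma 1, the same holds for $U$ and $\Psi(x):=\max_{1\le k\le L}\beta^kxP^ka$.

**Lemma 3 (Flat error).** For all $m$, all $\beta$ and all large $t$, there is $E\ge0$ such that
$$\|\beta^{t-s}(a-a_s)-E\mathbf 1\|\le\eta_t\qquad(t-L\le s\le t).$$

*Proof.* If $PR\le0$, then $a_s=a=R$. Otherwise $p_{i^*}R>0$ for some $i^*$, and activation is optimal at $p_{i^*}$. Choose $k_i\in\{1,\dots,L,\infty\}$ attaining $\Psi(e_i)^+$, with $k_{i^*}=1$.

Put $z_s=\beta^{t-s}(a-a_s)\ge0$. Let $\overline z_s$ and $\underline z_s$ be the maximum and minimum of $z_u(j)$ over all $j$ and the window $s-L<u\le s$. For $L<s\le t$, we claim that
$$\underline z_{s-1}-\tau\le z_s(i)\le e_iP^{k_i}z_{s-k_i}+\tau,\tag{4}$$
where the term involving $k_i$ is zero if $k_i=\infty$.

For the right inequality, use the wait $k_i$ at depth $s$. For the left, suppose first that $\Psi_s(e_i)^+$ is attained at some $k\le L$. Using that wait at infinite depth gives $z_s(i)\ge e_iP^kz_{s-k}-\tau$. If instead $\Psi_s(e_i)^+=0$, then $a_s(i)\le R_i+\tau\le a_{s-1}(i)+\tau$, so $z_s(i)\ge z_{s-1}(i)-\tau$.

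*Case 1: some $k_i=\infty$.* Then $a(i)\le R_i+\tau$, so $\|a\|\le C$ and $\overline z_L\le CL$. The chain of Lemma 2, killed at infinite waits, dies within $K$ jumps with probability at least $\theta^K$. Iterating (4) gives
$$z_s(i)\le t\tau+CL(1-\theta^K)^{\lfloor(s-L)/(KL)\rfloor}.$$
Take $E=0$.

*Case 2: all $k_i$ are finite.* Let $s_0\ge L$ and $s_1=s_0+(C_0+1)L^3\le t$. By (4), $\underline z_s$ falls by at most $\tau$ per step. Every window ending in $[s_0,s_1]$ therefore contains a point with
$$z_u(j)\le\underline z_{s_1}+t\tau.$$
Call these points targets.

Start from $(s,i)$ in the window of $s_1$, and iterate the right inequality of (4) along $(s-T_n,I_n)$. Stop at a target or on reaching depth at most $s_0$. By Lemma 2, a target comes first with probability at least $\kappa$. Thus
$$\overline z_{s_1}-\underline z_{s_1}\le(1-\kappa)(\overline z_{s_0}-\underline z_{s_1})^++2t\tau\le(1-\kappa)(\overline z_{s_0}-\underline z_{s_0})+3t\tau.$$
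Initially $\overline z_L-\underline z_L\le CL$, because $\operatorname{osc}a\le C$, $(1-\beta)\|a\|\le1$ and $\|a_s\|\le s$. We can contract $ct^{1/4}$ times before depth $t-1$. The remaining steps widen the range by at most $2t\tau$, by (4). ∎

The two error terms, $t\tau$ and $e^{-ct/L^3}$, explain the choice of $L$. We can now state the main estimate.

**Theorem 1 (Two-sided gap bound).** For all $t\ge1$ and $\beta\in(0,1)$,
$$\gamma_\beta\beta^t\le\mathcal E_t(\beta)\le\gamma_\beta\beta^{t/2}+Ce^{-ct^{1/4}}.$$
Consequently, $\sup_\beta\mathcal E_t(\beta)\to0$ if and only if $\gamma_\beta\to0$ as $\beta\uparrow1$.

*Proof.* **Lower bound.** At $m^\circ$, we show by induction that $a-a_t\ge\gamma_\beta\beta^t\mathbf 1$. If $a_t(i)=R_i$, the difference is $\beta U(p_i)\ge\beta\gamma_\beta$. Otherwise $a_t(i)$ is attained by a wait $k<t$, and the difference is at least $\beta^ke_iP^k(a-a_{t-k})$. Hence
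$$r_{t,m^\circ}(\bar\omega)\le\bar\omega a_t\le-\gamma_\beta\beta^t,\qquad\text{whereas}\qquad\Delta_{m^\circ}(\bar\omega)=0.$$

**Upper bound for $m\ge m^\circ$.** Bounded $t$ is covered by enlarging $C$, so let $t$ be large. Some $i$ has $U(p_i)\le\gamma_\beta$, and hence $(a-a_n)(i)\le\gamma_\beta$ for every $n$. Apply Lemma 3 and (3) at depth $n=\lfloor t/4\rfloor$. They give $\|U-U_n\|\le\gamma_\beta+\eta_t$. By contraction,
$$\|a-a_s\|\le\beta\|U-U_{s-1}\|\le\gamma_\beta\beta^{t/2}+\eta_t\qquad(s\ge t-L).\tag{5}$$
By (1), $\Delta_m(x)-r_{t,m}(x)$ is a difference of two numbers in $[0,\beta\|U-U_{t-1}\|]$. This proves the bound.

**Upper bound for $m<m^\circ$.** Lemma 3 gives $\Psi=\Psi_t+E+O(\eta_t)$. By (1) and (3),
$$\Delta_m-r_{t,m}=E-(\Psi_t+E)^++\Psi_t^++O(\eta_t)=\min\{E,\Psi_t^-\}+O(\eta_t).$$
Now $\Psi_t(x)\ge\beta^L\bar\omega a_{t-L}-\tau$. The quantity $\bar\omega a_{t-L}$ is at least its value at $m^\circ$, which by (5) is at least $-\gamma_\beta\beta^{t/2}-\eta_t$.

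The last assertion follows because $\gamma_\beta\le C$, by Lemma 1. ∎

**Remark 1.** For a negatively correlated two-state arm, Proposition 1(c) shows that small gap error requires a depth of order at least $1/(1-\beta)$. The high-discount example of Liu and Jia has $P^2=\mathbf 1\bar\omega$. There $\gamma_\beta=0$, and (3) holds with $\tau=0$ for a fixed $L$. The same proof then gives $\mathcal E_t(\beta)\le Ce^{-ct}$ for all $\beta$.

## 5 Convergence of the approximate Whittle index

Indexability does not bound the denominator in (2) away from zero. We instead show that it is small on few beliefs. In this section, $\omega$ is uniformly distributed on $\mathcal X$.

**Lemma 4 (Thin level sets).** If $\phi$ is concave on $\mathcal X$ and $\phi(e)\ge h>0$ for some $e\in\mathcal X$, then $\Pr(|\phi(\omega)|\le u)\le3Ku/h$ for all $u>0$.

*Proof.* Assume $s=3u/h<1$. The map $x\mapsto(1-s)x+se$ sends $\{\phi\ge-u\}$ into $\{\phi\ge2u\}$. It multiplies volume by $(1-s)^{K-1}\ge1-Ks$. ∎

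**Theorem 2 (Index error).** Suppose that the arm is indexable at $\beta$ and that $\gamma_\beta=0$. Then
$$\mathbb E\,|m_t(\omega)-W(\omega)|+\mathbb E\min\{1,|\widehat W_t(\omega)-W(\omega)|\}\le Ce^{-ct^{1/4}},$$
where $c$ and $C$ depend only on $P$.

*Proof.* Let $t$ be large, let $\varepsilon=Ce^{-ct^{1/4}}$ be the bound of Theorem 1, and put $\delta=2\sqrt\varepsilon$. We will use
$$r_{t,m}(x)\le xa_t\le t(1-m)-x_0.\tag{6}$$

**Step 1: The indifference subsidy.** By (6), $m_t(\omega)>1-\delta$ forces $\omega_0\le t\delta$, which has probability at most $Kt\delta$.

Put $Sx=(1-\delta)x+\delta e_{K-1}$. Concavity gives
$$\Delta_m(Sx)\ge(1-\delta)\Delta_m(x)+\delta(1-m).$$
In particular, $W(Sx)\ge W(x)$. Suppose that $m=m_t(S\omega)\le1-\delta$. Then $|\Delta_m(S\omega)|\le\varepsilon<\delta^2$, which forces $\Delta_m(\omega)<0<\Delta_m(S^2\omega)$. So both $m$ and $W(S\omega)$ lie in $[W(\omega),W(S^2\omega)]$.

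The laws of $S\omega$ and $S^2\omega$ are within total variation $K\delta$ and $2K\delta$ of the uniform law. The interval therefore has mean length at most $2K\delta$, and
$$\mathbb E|m_t-W|\le K(t+4)\delta.$$

**Step 2: Waits are short or infinite.** Applying (6) at $\bar\omega$ gives $1-m^\circ\ge c/t$. If $|m_t-m^\circ|\le\delta$, then $|r_{t,m^\circ}(\omega)|\le t\delta$. By Lemma 4 this has probability at most $Ct^2\delta$. Exclude that event, and write $m=m_t$.

If $m>m^\circ+\delta$, then $\Delta_m(x)\le xa(m^\circ)-\delta$. So both $\Delta_m$ and $r_{t,m}$ are negative at $xP^k$ for every $x$ and $k\ge t$. Since $\gamma_\beta=0$, some $i$ has $e_iP^ka(m^\circ)\le0$ for all $k\ge1$. For that state, $k_i=\infty$.

If $m<m^\circ-\delta$, then $U_t(\bar\omega)\ge\delta-\varepsilon$. Also
$$U(\bar\omega)\ge U_t(\bar\omega)+\beta^t\inf U,\qquad \inf U\ge\beta^tU(\bar\omega)-C\lambda^t.$$
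Hence $\Delta_m(\bar\omega)=(1-\beta)U(\bar\omega)\ge\delta/(4t)$. Both gaps are then positive at $xP^k$ for $k\ge t$.

In either case, every finite wait is at most $t$, and $\pi_t$ acts optimally at $xP^k$ for $k\ge t$. If any wait is infinite, then some $k_i$ is infinite.

**Step 3: The numerator.** Each action of $\pi_t$ loses at most $\varepsilon$. Summing over one wait gives
$$0\le\beta U(xP)-\beta^{k(x)}xP^{k(x)}a\le t\varepsilon.$$
Thus $z=a-\hat a$ solves $z=f+Gz$ with $\|f\|\le t\varepsilon$. Lemma 1 bounds $\operatorname{osc}z$ and every $(1-\beta^{k_i})\|z\|$ by $Ct\varepsilon$. For $k=k(\omega)$, Step 2 then gives $(1-\beta^k)\|z\|\le Ct^2\varepsilon$. Since $|\Delta_m(\omega)|\le\varepsilon$, the numerator in (2) is $O(t^2\varepsilon)$.

**Step 4: The denominator.** We claim that $\|w\|\ge c$. If $PR\le0$, all waits are infinite and $w=\mathbf 1$. Otherwise some $k_i=1$, so $n=(I-G)^{-1}\mathbf 1$ satisfies $((I-\beta P)n)_i=1$. For finite $k$ we have $n=\sum_{j\ge0}\beta^{kj}P^{kj}w$, and hence
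$$1\le\sum_{j\ge0}\beta^{kj}\bigl(1-\beta+C\lambda^{kj}\bigr)\|w\|\le C\|w\|.$$
For $k=\infty$ we have $w=n\ge\mathbf 1$.

At most $(t+1)^{K+1}$ vectors $w$ can occur. Apply Lemma 4 to $\pm xw$ for each of them. Outside a further event of probability $C(t+1)^{K+1}\delta$, we get $|\omega w|\ge\delta$, and so $|\widehat W_t-m_t|\le Ct^2\delta$. Powers of $t$ are absorbed by decreasing $c$. ∎

## 6 Sharpness of the exponent

Consider a two-state arm with $p_{01}=p>0$, $p_{10}=q>0$ and $\lambda=1-p-q>0$. It is stochastically monotone, so $\gamma_\beta=0$. Identify a belief with the probability $x$ of state 1, and write $xa_t$ for $(1-x)a_t(0)+xa_t(1)$. Put
$$\mathcal Tx=p+\lambda x,\qquad \bar x=\frac p{p+q},\qquad x_k=\mathcal T^k0=\bar x(1-\lambda^k),$$
$$\alpha=\log\frac1\lambda,\qquad \sigma^2=\frac{\bar x(2-q-\bar x)}{q^2}.$$

For a large integer $L$ and a subsidy $m$, define $b$ and $g$ by
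$$m=x_Lb-gL,\qquad qb+m+g=1.\tag{7}$$
These are the bias difference and the average net reward of the policy with waits $(k_0,k_1)=(L,1)$. They satisfy
$$\partial_mb=-\frac1q+O(1/L),\qquad \partial_mg=-\frac{q+x_L}{qL+x_L}.$$
Let $m_L$ be the subsidy at which $g=\alpha\bar xb\lambda^L$. There $b=(q+x_L-(L-1)\alpha\bar x\lambda^L)^{-1}$. On $I_L=[m_L-\lambda^L,m_L+\lambda^L]$, as $L\to\infty$,
$$b\to\frac1{q+\bar x},\qquad m\to\frac{\bar x}{q+\bar x}<1-q,\qquad g=(1+O(1/L))\,\alpha\bar xb\lambda^L.$$

The finite-horizon recursion also makes sense at $\beta=1$. The next lemma shows that it excites a slowly decaying oscillation.

**Lemma 5 (Slow mode).** Let $\beta=1$ and $\mu=L+x_L/q$. There are complex numbers $\zeta$ and $A$ with
$$\zeta=\frac{2\pi i}\mu+\frac{2\pi^2\sigma^2}{L^3}+O(L^{-4}),\qquad |A|\asymp L\lambda^L,$$
such that, uniformly for $m\in I_L$, $x\in[0,1]$ and $L^{7/2}\le s\le L^5$,
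$$xa_s=h(m)+xb+gs+\operatorname{Re}\bigl[A(m)e^{-\zeta s}(1+\zeta x/q)\bigr]+o(H_s).$$
Here $H_s=|A\zeta e^{-\zeta s}|$, $A(m)=(1+o(1))A$ and $h(m)=-m+O(gL)$.

*Proof.* See Appendix B. ∎

**Lemma 6 (Monotone gap).** For this arm, $\Delta_m(x)$ is strictly decreasing in $m\in\mathbb R$, for every $x$ and $\beta<1$.

*Proof.* See Appendix C. ∎

With two states, a threshold through $\omega$ does not depend on the depth. We therefore use three states for the index lower bound.

**Theorem 3 (The exponent $1/4$ is optimal).**

(a) For the arm above and every large $t$, there is $s\in[t,2t]$ such that
$$\liminf_{\beta\uparrow1}\mathcal E_s(\beta)\ge c\exp\Bigl(-\tfrac43\bigl(6\pi^2\sigma^2\alpha^3t\bigr)^{1/4}\Bigr).$$

(b) The arm with
$$P=\begin{pmatrix}\frac{1-p}2&\frac{1-p}2&p\\ \frac{1-p}2&\frac{1-p}2&p\\ \frac q2&\frac q2&1-q\end{pmatrix},\qquad B=(0,1,1),$$
is stochastically monotone and is indexable at every $\beta$. For every large $t$ there is $s\in[t,2t]$ such that, for all $\beta$ close enough to one, both expectations in Theorem 2 at depth $s$ are at least $e^{-Ct^{1/4}}$. This holds for every choice of the roots $m_s$.

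*Proof.* In both parts $L\asymp t^{1/4}$. Put
$$H=H_t\asymp\exp(-\alpha L-2\pi^2\sigma^2t/L^3),\qquad S_s=-\operatorname{Re}(A\zeta e^{-\zeta s}).$$
The argument of $e^{-\zeta s}$ turns by about $2\pi/L$ per step. We can therefore fix $s\in[t,t+2L]$ with $S_s=(1+o(1))H$.

At depth $L^5$, both $H_{L^5}$ and the bound of Theorem 1 are $o(H)$. Finite-horizon gaps are continuous in $\beta$, uniformly in the subsidy and belief. For $\beta$ close to one, we may thus compute $r_s$ at $\beta=1$, and compute $\Delta$ as $r_{L^5}$ at $\beta=1$, each with error $o(H)$.

**Part (a).** Take $m=m_L$. By (1) and Lemma 5,
$$r_{s,m}(\bar x)=\bar xa_s-\bar xa_{s-1}=g+H+o(H),\qquad \Delta_m(\bar x)=g+o(H).$$
Choose $L=\lceil(6\pi^2\sigma^2t/\alpha)^{1/4}\rceil$.

**Part (b), Step 1: Reduction.** Replace $B$ by $2B-1$ and $m$ by $2m-1$, which doubles all errors. Give a belief the coordinates $z=\omega_2$ and $v=\omega_1-\omega_0$. After one transition, $v=0$. The gap at $\omega$ is therefore $v$ plus the two-state gap at $z$, and Lemma 6 gives indexability.

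Take $L=\lceil c't^{1/4}\rceil$, with $c'$ so small that the bound of Theorem 1 at depth $t$ is $o(\lambda^L)$.

**Step 2: A set of beliefs.** Put
$$\Gamma_0(x)=g-(\mathcal Tx-x)b,\qquad x'=\mathcal T^{L-1}z,$$
$$\Gamma(m,z)=\Gamma_0(x'),\qquad \Theta(m,z)=(z-x')b+(L-1)g.$$
Let $z_0=\bar x\bigl(1-\alpha\lambda/(1-\lambda)\bigr)\in(0,\bar x)$ and $\chi=1+z_0/q$. For $m\in I_L$ and $z=z_0+o(1)$,
$$\Gamma=o(g),\qquad \partial_z\Gamma\asymp g,\qquad \partial_m\Gamma=O(1/L),\qquad \partial_m\Theta=-\chi+o(1).$$
Let $\Omega$ consist of the beliefs with $v=-\Theta(m_1,z)$, where
$$|m_1-m_L|\le\lambda^L/2,\qquad -2H/3\le\Gamma(m_1,z)\le-H/3.$$
On this set $z\to z_0$ and $v\to(\bar x-z_0)/(q+\bar x)\in(0,1-z_0)$, so these are valid beliefs. The derivative estimates show that $\Omega$ has area of order $H$.

**Step 3: The gaps.** Let $m\in I_L$ and $x\le\bar x$. In (1), waits exceeding half the depth are inferior to the wait $L$, by Lemma 5 and monotonicity of $a_s$. For the other waits, Lemma 5 gives
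$$r_{s,m}(x)=\min_{k\ge1}\sum_{j<k}\Gamma_0(\mathcal T^jx)+o(g).\tag{8}$$
The function $\Gamma_0$ is increasing. It is at most $-cg$ at $x_{L-1}$ and $\mathcal T^{L-2}z$, and at least $cg$ at $x_L$ and $\mathcal T^Lz$. So the best wait from $z$ is $L-1$ or $L$, and the best wait from $x'$ is $1$. The same holds at depth $L^5$.

Insert these waits in Lemma 5, using $e^{\zeta L}=1-\zeta x_L/q+O(L^{-2})$. For $\omega\in\Omega$ we obtain
$$\begin{aligned}r_{s,m}(\omega)&=v+\Theta-\chi H+\min\{0,\Gamma+H\}+o(H),\\ r_{s,m}(x')&=\Gamma+H+o(H),\\ \Delta_m(\omega)&=v+\Theta+\min\{0,\Gamma\}+o(H).\end{aligned}$$

**Step 4: The indices.** At the endpoints of $I_L$, the gap $\Delta_m(\omega)$ has opposite signs and size at least $c\lambda^L$. By Lemma 6 and the choice of $L$, every root $m_s$ lies in $I_L$. The formulas above then give
$$m_s=m_1-H+o(H),\qquad W=m_1+\Gamma(m_1,z)/\chi+o(H).$$
Thus $W-m_s\ge H/4$.

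We also have $r_{s,m_s}(x')>0$. Together with (8), this shows that $\pi_s$ has wait $L-1$ from $\omega$ and wait $L$ from states 0 and 1. Its wait from state 2 is $1$, because $m_s<1-q$.

Evaluate this policy on the two-state arm. By Lemma 1, $\hat a(1)-\hat a(0)$ and $(1-\beta)\hat a(0)$ are bounded. Their limit points as $\beta\uparrow1$ solve (7), so they converge to $b$ and $g$. The affine equation defining $\widehat W_s$ therefore tends to $v+\Theta(m,z)=0$, and $\widehat W_s\to m_1$ uniformly on $\Omega$. Hence $\widehat W_s-W\ge H/(4\chi)$.

Both mean errors are at least $cH^2\ge e^{-Ct^{1/4}}$. ∎

## 7 Conclusion

Under Assumption 1, a depth independent of the discount factor achieves every prescribed gap accuracy exactly when the observation premium tends to zero. For stochastically monotone arms the premium is identically zero, and depth $O(\log^4(1/\varepsilon))$ suffices. The fourth power cannot be reduced, either for the gap or for the mean index error. We have not matched the constant in Theorem 3(a) from above, and we have not treated chains with zero diagonal entries.

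## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $r_{t,m}$, $\Delta_m$ | Finite-depth and exact active–passive gaps |
| $U_t$, $a_t$ | Net value, and net value of activating in each hidden state |
| $m^\circ$, $\gamma_\beta$ | Indifference subsidy at $\bar\omega$, and observation premium |
| $k_i$, $G$ | Waits, and discounted transition matrix between observations |
| $m_t$, $\widehat W_t$, $W$ | Finite-depth indifference subsidy, approximate index, exact index |
| $b$, $g$, $\mu$ | Bias difference, gain and mean cycle length for waits $(L,1)$ |

## Appendix B Proof of Lemma 5

All depths are at most $L^5$, and all estimates are uniform in $m\in I_L$. Call a quantity *negligible* if it is $O(ge^{-c\sqrt L})$. Multiplication by a power of $L$ preserves this property. Put $\rho=1-q$ and $\ell=\lceil L^{3/4}\rceil$.

**Step 1: A scalar recursion.** Let $\xi(x)$ equal $0$ with probability $1-x$, and equal $j\ge1$ with probability $xq\rho^{j-1}$. Let $t_0=O(L)$ be the least integer with $\rho^{t_0-L}\le\lambda^L$. Set $w_t=U_{t-1}(p)$ for $t\ge1$, set $w_t=0$ for $t\le0$, and put
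$$y_t=w_t-g(t-t_0).$$

Since $m<\rho$, activation is optimal at belief $\rho$. Thus $w'_t=U_{t-1}(\rho)$ satisfies $w'_1=0$ and
$$w'_t=\rho-m+\rho w'_{t-1}+qw_{t-1}.$$
Solve this recursion and use (7). With $\nu=(\rho-m)/q\asymp1$, we get
$$xa_t=xb-m+g(t-t_0)-x\nu\rho^{t-1}+\mathbb Ey_{t-\xi(x)}.\tag{9}$$
Equation (1) becomes
$$y_t=\max\Bigl\{g(t_0-t),\ \max_{1\le k<t}\bigl[\mathbb Ey_{t-k-\xi(x_k)}-d_k-x_k\nu\rho^{t-k-1}\bigr]\Bigr\},\tag{10}$$
where
$$d_k=g(k-L)+\bar xb(\lambda^k-\lambda^L).$$
The sequence $d_k$ is convex, and $d_L=0$. Moreover,
$$d_+:=d_{L+1}\sim g\Bigl(1-\frac{1-\lambda}\alpha\Bigr),\qquad d_-:=d_{L-1}\sim g\Bigl(\frac{1/\lambda-1}\alpha-1\Bigr).$$
Both are positive and of order $g$, and $d_+<g$. Hence $d_k\ge\Lambda(k-L)$, where $\Lambda(u)=d_+u^++d_-u^-$.

Since $gk-d_k\le gL+Cg$, induction in (10) gives $w_t\le2gLt$ for $t\ge1$. So $|y_t|\le CgL(1+|t|)$.

A wait $k\le L-\ell$ has $d_k\ge cg\lambda^{-\ell}$. A wait with $t-k\le t_0-L-\ell$ has last term of size at least $cg\rho^{-\ell}$. Both lose to the first entry of (10). For the remaining waits, we may replace $\xi(x_k)$ by
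$$\xi:=\min\{\xi(x_L),\ell\}$$
at negligible cost. Their successor depths $t-k-\xi$ exceed $t_0-L-2\ell$.

**Step 2: Bounds on the profile.** Define the $\mu$-periodic sawtooth and its smoothing by
$$\Phi(u)=\min_{j\in\mathbb Z}\Lambda(u-j\mu),\qquad \Phi_\ell(u)=\frac1\ell\int_0^\ell\Phi(u+v)\,dv.$$
Then $|\Phi_\ell-\Phi|\le Cg\ell$, and $\Phi_\ell(u+v)\le\Phi_\ell(u)+\Lambda(v)$. The derivative $\Phi_\ell'$ is $Cg/\ell$-Lipschitz. Taylor's formula and periodicity give
$$\mathbb E\Phi_\ell(u-k-\xi)+d_k\ge\mathbb E\Phi_\ell(u-L-\xi)\ge\Phi_\ell(u)-Cg/\ell.$$

Put $\tilde y_t=y_t+\Phi_\ell(t-t_0)$ for $t\ge t_0-L-2\ell$. If $w_t=0$, then $\tilde y_t\le gL+Cg\ell$, because $\Phi(t-t_0)\le\Lambda(t-t_0+\mu)$ and $d_+<g$. Otherwise $\tilde y_t\le\mathbb E\tilde y_{t-k-\xi}+Cg/\ell$ for some $k\ge L/2$. Induction yields
$$y_t\le gL-\Phi(t-t_0)+O(gL^{3/4})\qquad(t_0\le t\le3L^{5/2}).\tag{11}$$
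The same induction without $\Phi_\ell$ gives $y_t\le2gL$ for $t_0\le t\le L^5$.

For a lower bound, use the wait $L$ until the depth first falls below $t_0$, say to $t'$. The last terms in (10) sum to $O(g)$, so
$$y_t\ge g\,\mathbb E(t_0-t')-Cg\ge-Cg.$$
Now take $t=\lceil t_0+j\mu+L^{4/5}\rceil$ with $j\le3L^{3/2}$. By Chebyshev's inequality, the depth after $j$ cycles lies in $[t_0,t_0+2L^{4/5}]$ with probability $1-o(1)$. At these depths $t$, therefore,
$$y_t\ge gL-o(gL).\tag{12}$$

**Step 3: Bounds on the slopes.** For $t\ge L^2$, the bound $|y_t|\le CgL$ excludes the first entry of (10). It also excludes waits larger than $CL$. Thus, up to a negligible error,
$$y_t=\max_{1\le k\le2CL}\bigl[\mathbb Ey_{t-k-\xi}-d_k\bigr],$$
with a maximizer $k(t)\le CL$. We claim that, up to negligible errors,
$$-d_+\le y_t-y_{t-1}\le d_-\qquad(t\ge L^{5/2}/2).\tag{13}$$

Write $D_t=y_t-y_{t-1}$ and $k=k(t)$. If $k\ge L$, use the wait $k-1$ at depth $t-1$. This gives $D_t\le d_{k-1}-d_k\le d_-$. If $k<L$, use the same wait at depth $t-1$, which gives $D_t\le\mathbb ED_{t-k-\xi}$.

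Iterate along the chain $t\mapsto t-k(t)-\xi$ for $\lfloor cL^{3/2}\rfloor$ steps, stopping when $k\ge L$. For small $c$, the depth stays above $L^2$. Each step with $k\ne L$ raises the expectation of $y$ by at least $cg$, while $|y|\le CgL$. So, from any starting point, a run of $C'L$ such steps has probability at most $1/2$. The chain thus fails to stop with probability at most $e^{-c\sqrt L}$, which proves the upper bound.

For the lower bound, apply the same argument to $y_{t+1}-y_t$. If $k\le L$, the wait $k+1$ at depth $t+1$ gives the bound $d_k-d_{k+1}\ge-d_+$. If $k>L$, keep the wait and iterate.

Combining (11), (12) and (13),
$$y_t=gL-\Phi(t-t_0)+o(gL)\qquad(L^{5/2}\le t\le2L^{5/2}).\tag{14}$$
Put $X=L+\xi(x_L)$ and $N=\lfloor2L^{5/2}\rfloor$. By (13) and $d_k\ge\Lambda(k-L)$, no wait beats $L$ by more than a negligible amount. Therefore
$$\phi_t:=y_t-\mathbb Ey_{t-X}\quad\text{is negligible for }t\ge N.$$

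**Step 4: The renewal sequence.** Let $u_n$ be the probability that a random walk with steps distributed as $X$ visits $n$. Put $F(\zeta)=\mathbb Ee^{\zeta X}$ and $\vartheta=2\pi^2\sigma^2/L^3$. Then $\sum_nu_ne^{\zeta n}=1/(1-F(\zeta))$ for $\operatorname{Re}\zeta<0$.

Consider $0\le\operatorname{Re}\zeta\le2\vartheta$ and $|\operatorname{Im}\zeta|\le\pi$. Because $X$ has atoms of order one at $L$ and $L+1$,
$$|F(\zeta)|\le1+CL^{-2}-c(\operatorname{Im}\zeta)^2.$$
So $|F|\le1-L^{-2}$ unless $|\zeta|=O(1/L)$. In that range,
$$\log F(\zeta)=\mu\zeta+\sigma^2\zeta^2/2+O(L^{-3}),\qquad (\log F)'=\mu+O(1/L).$$
The zeros of $1-F$ there are therefore simple, and equal to
$$\zeta_j=2\pi ij/\mu+j^2\vartheta+O(L^{-4}).$$
Only $\zeta_0=0$ and $\zeta_{\pm1}$ lie in the strip. Every zero is at distance at least $c\vartheta$ from the line $\operatorname{Re}\zeta=2\vartheta$, so $|1-F|\ge cL^{-2}$ on that line. From now on write $\zeta=\zeta_1$. The residue theorem gives
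$$u_n=\frac1\mu+\operatorname{Re}(A_0e^{-\zeta n})+O(L^2e^{-2\vartheta n}),\qquad A_0=\frac{2+o(1)}L.\tag{15}$$

**Step 5: The amplitude.** For $t\ge N$, the renewal equation gives
$$y_t=\sum_{s=N}^tu_{t-s}f_s,\qquad f_s=\phi_s+\mathbb E[y_{s-X};\,s-X<N].$$
Here $f_s=O(gL)$, and $f_s$ is negligible for $s\ge N+2L$. By (15), it follows that $y_t-y_{t-1}=o(g)$ for $t\ge L^{13/4}$.

Since $d_k\ge cg|k-L|$, the exact maximizer in (10) is then $L$ for $t\ge2L^{13/4}$. At those depths $\phi_t=-x_L\nu\rho^{t-L-1}$, and $|f_t|\le\rho^{t/2}$. At smaller depths $e^{2\vartheta t}=e^{O(L^{1/4})}$. Hence $\sum_{s\ge N+2L}|f_s|e^{2\vartheta s}$ is negligible.

Substituting (15), we obtain for $t\ge3L^{13/4}$
$$y_t=y_\infty+\operatorname{Re}(A(m)e^{-\zeta t})+O(gL^4e^{-2\vartheta t}),\tag{16}$$
where
$$y_\infty=\frac1\mu\sum_{s=N}^{L^5}f_s=O(gL),\qquad A(m)=A_0\sum_{s=N}^{L^5}f_se^{\zeta s}.$$
Up to a negligible error, the last sum is
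$$\sum_{n<N}y_ne^{\zeta n}\,\mathbb E[e^{\zeta X};\,X\ge N-n].$$
The expectation equals $F(\zeta)=1$ when $N-n\le L$, and it decays geometrically beyond that. By (14) and $N\vartheta\to0$, the sum equals
$$-\int_0^\mu\Phi(u-t_0)e^{2\pi iu/\mu}\,du+o(gL^2).$$
Two integrations by parts show that the integral has modulus
$$\frac{\mu^2}{4\pi^2}(d_++d_-)\,\Bigl|1-e^{2\pi i\,d_-/(d_++d_-)}\Bigr|\asymp gL^2.$$
Thus $|A(m)|\asymp gL$. On $I_L$, the numbers $d_\pm$ vary by a factor $1+o(1)$, while $t_0$, $\mu$ and $\zeta$ are fixed. So $A(m)=(1+o(1))A$ with $A=A(m_L)$.

Finally, insert (16) into (9) and use $\mathbb Ee^{\zeta\xi(x)}=1+\zeta x/q+O(L^{-2})$. For $s\ge L^{7/2}$, all remainders are $o(H_s)$. ∎

## Appendix C Proof of Lemma 6

This is the positivity of marginal work for the two-state channel; see Liu and Zhao (2010) and Niño-Mora (2020). We include a proof of the form needed here.

For $m\notin(0,1)$, the gap is $x-m$. For $m\in(0,1)$, concavity shows that the active set is an interval containing $1$. Let $k_0,k_1,k$ be the optimal waits from $0,1,x$. Put $n=(I-G)^{-1}\mathbf 1$ and $n(x)=(1-x)n_0+xn_1$. The gap is Lipschitz in $m$, and for almost every $m$,
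$$-\partial_m\Delta_m(x)=w:=n(x)-\beta^kn(\mathcal T^kx).$$
It suffices to show that $w>0$.

If $k=\infty$, then $w=n(x)\ge1$. If $k<\infty=k_0$, then $x\ge\mathcal T^kx\ge\bar x$ and $n_1\ge n_0=1$. So $w\ge(1-\beta)n(x)>0$.

If $k_0<\infty$, then $k_1=1$ and $k\le k_0$. Also
$$(1-\beta(1-q))(n_1-n_0)=1-(1-\beta)n_0\ge0.$$
Hence $\varphi(x)=n(x)-\beta n(\mathcal Tx)$ is nondecreasing, and $w=\sum_{j<k}\beta^j\varphi(\mathcal T^jx)$.

If $k=k_0$, then $w\ge n_0-\beta^{k_0}n(x_{k_0})=1$. If $k<k_0$, then $x>x_{k_0-1-k}$. So $w$ is at least a positive multiple of the sum of the last $k$ terms of
$$\sum_{j=0}^{k_0-2}\beta^j\varphi(x_j)=n_0-\beta^{k_0-1}n(x_{k_0-1})\ge n_0-\frac{n_0-1}\beta>0.$$
The last inequality holds because $k_0\ge2$ implies $n_0<1/(1-\beta)$. Since $\varphi(x_j)$ is nondecreasing in $j$, every nonempty tail of this sum is positive. ∎
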